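\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled]{algorithm}
\usepackage{algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tU}{\widetilde{\mathcal{U}}}
\newcommand{\tV}{\widetilde{\mathcal{V}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fro}[1]{\|#1\|_F}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Greedy Matrix Recovery with Subspace Prior Information Beyond the Convex Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a low-rank matrix is recovered from linear measurements, an estimate of its row or column space is often available. The existing greedy guarantee for this setting requires the rank restricted isometry (R-RIP) condition $\delta_{4r}<0.4782$, however accurate the estimate is. We give a greedy algorithm that converges geometrically, and stably under noise, whenever $\delta_{4r}<\sqrt{2/(2+s^2)}$, where $s^2$ is the mean squared sine of the principal angles of the better of the two priors. This threshold tends to $1$ as the prior improves. With the prior switched off, the same algorithm needs only $\delta_{4r}<\sqrt3/2$. The rate is independent of the dimension, the rank and the condition number of the matrix. We also prove that earlier methods cannot reach the new threshold. The existing greedy algorithm can fail just above $\sqrt3/2$ even with exact priors. For angles up to $40^\circ$, every convex regularizer, including every weighted nuclear norm, can fail strictly below our threshold.
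\end{abstract}

\section{Introduction}
Collaborative filtering, seismic interpolation and channel estimation all require an approximately low-rank matrix $X\in\R^{n\times n}$ to be reconstructed from measurements $y=\cA(X)+\text{noise}$, where $\cA:\R^{n\times n}\to\R^p$ is linear \cite{RFP}. Earlier data often supply subspaces $\tU$ and $\tV$ that approximate the column and row spaces of the best rank-$r$ approximation $X_r$. A common way to use them is to form invertible weights such as
\begin{equation}\label{eq.weights}
Q_U=w_1P_{\tU}+w_2P_{\tU^\perp},\qquad Q_V=w_3P_{\tV}+w_4P_{\tV^\perp},
\end{equation}
or versions with one weight per direction, and to change variables:
\begin{equation}\label{eq.model}
\cB(Z):=\cA(Q_U^{-1}ZQ_V^{-1}),\qquad M:=Q_UX_rQ_V,\qquad y=\cB(M)+e.
\end{equation}
Here $e$ is the sum of $\cA(X-X_r)$ and the noise.

Fazael Ardakani, Daei and Haddadi \cite{FDH} apply a greedy iteration to \eqref{eq.model}. It is called RMSPI, or GRMSPI in the multi-weight case. Their main theorem states that it converges geometrically if
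\begin{equation}\label{eq.old}
\delta_{4r}(\cB)<0.4782 .
\end{equation}
The principal angles between the true and the prior subspaces do not appear in \eqref{eq.old}, so a perfect prior receives the same guarantee as a useless one. We change the iteration and replace \eqref{eq.old} by a condition that is weaker for every prior and every choice of weights, and that tends to $\delta_{4r}(\cB)<1$ as the angles tend to zero.

\subsection{Contributions}
\begin{enumerate}
\item \textit{An angle-dependent convergence theorem.} Theorem~\ref{thm.main} gives stable geometric convergence when
\begin{equation}\label{eq.new}
\delta_{4r}(\cB)<\max\left\{\frac{\sqrt3}{2},\ \sqrt{\frac{2}{2+s^2}}\right\},\qquad s^2=\frac1r\sum_{i=1}^r\sin^2\theta_i .
\end{equation}
Only one of the two priors is needed, and some of its angles $\theta_i$ may equal $90^\circ$.
\item \textit{A parameter-free variant with a sharp threshold.} A least squares version converges when $\delta_{3r}(\cB)<\cos\theta_{\max}$, at a rate proportional to $\tan\theta_{\max}$. This threshold is exact for that algorithm (Theorem~\ref{thm.ls}).
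\item \textit{Limits of the earlier methods.} Theorem~\ref{thm.limits} shows that \eqref{eq.new} cannot be obtained from a better analysis of RMSPI or GRMSPI, nor from any choice of convex regularizer.
\end{enumerate}

\subsection{Related Works and Key Differences}
RMSPI is the ADMiRA iteration of Lee and Bresler \cite{LB} applied to $\cB$, and ADMiRA is the matrix form of CoSaMP \cite{NT}. The constant in \eqref{eq.old} is the one proved for CoSaMP in \cite{FR}. For sparse vectors it was raised to $0.5$ by Song et al.\ \cite{SXL} and to $0.5102$ by Zhao and Luo \cite{ZL}. These bounds use no prior.

Cai and Zhang \cite{CZ} show that $\delta_{tr}<\sqrt{(t-1)/t}$ is the sharp condition for nuclear norm minimization when $t\ge4/3$. For $t=4$ this is $\sqrt3/2$. R.~Y.~Zhang \cite{RZ} obtains the same threshold for global minima of the rank-restricted LASSO. The first term of \eqref{eq.new} is therefore a known threshold, and the gain lies in the second. Lemma~\ref{lem.rip} is a variant of the head--tail estimates in these papers and uses the polytope decomposition of \cite{CZ}.

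Aravkin et al.\ \cite{AKMRH} and Eftekhari et al.\ \cite{EYW} minimize $\|Q_UZQ_V\|_*$. The R-RIP guarantee of \cite{EYW} and its multi-weight refinement \cite{FDH2} are the closest results to ours. They constrain $\delta_{32r}$, and they approach $1$ only if all angles of both priors are small. Other convex designs appear in \cite{DAH,ZCL}. Each of these programs fixes its regularizer before seeing the data, so Theorem~\ref{thm.limits} applies to it. For sparse vectors with a partly known support, Chen and Li \cite{CL} obtain a threshold of the same algebraic form as ours by weighted $\ell_1$ minimization. For matrices, Theorem~\ref{thm.limits} shows that a convex regularizer is not enough.

Several of our ingredients are borrowed. The inner loop is the singular value thresholding iteration of Cai et al.\ \cite{CCS} with a rank cap, and its averaging argument is that of online gradient descent \cite{Zin}. An unpenalized, adaptively chosen subspace occurs in the truncated nuclear norm \cite{Hu}. Least squares on a tangent space is the step of RISRO \cite{RISRO} and GNMR \cite{GNMR}, whose convergence theorems start within a multiple of $\sigma_r(X)$ of the solution. Estimating a column space by multiplying with a fixed test matrix is standard in randomized linear algebra \cite{HMT}, and Mirsky's inequality is used for null space conditions in \cite{OMFH}. Our key step is to keep the row space of the tangent space frozen at the inexact prior and to update only its column space. The part of $M$ that this space misses is then at most the current error times a function of the angles, from any starting point.

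\subsection{Outline and Notations}
Section~\ref{sec.alg} describes the algorithms, Section~\ref{sec.main} states the guarantees, and Section~\ref{sec.num} compares their numerical values. The proofs are in the appendices.

We write $\sigma_1(Z)\ge\sigma_2(Z)\ge\cdots$ for singular values, padded with zeros, and $Z_r$ for a best rank-$r$ approximation. The Frobenius inner product is $\langle\cdot,\cdot\rangle$ and the nuclear norm is $\|\cdot\|_*$. Orthogonal projections are denoted by $P_{\mathcal U}$ on $\R^n$ and by $\cP_T$ on $\R^{n\times n}$.

\section{Algorithm Formulation}\label{sec.alg}
We work with \eqref{eq.model} for arbitrary invertible weights, including $Q_U=Q_V=I$. An estimate $\widehat M$ of $M$ gives the estimate $Q_U^{-1}\widehat MQ_V^{-1}$ of $X_r$. Only the row prior is used. If the column prior is the better one, transpose the problem.

Let $q=\dim\tV\le r$, $P=P_{\tV}$ and $P^\perp=I-P$. The setting of \cite{FDH} is $q=r$, and $q=0$ switches the prior off. Let $V\in\R^{n\times r}$ have orthonormal columns whose span contains the row space of $M$. Define
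\begin{equation}
\sin\theta_i:=\sigma_i(P^\perp V)\quad(1\le i\le r),\qquad d^2:=\sum_{i=1}^r\sin^2\theta_i=rs^2 .
\end{equation}
For $q=r$, the numbers $\theta_1\ge\dots\ge\theta_r$ are the principal angles between that span and $\tV$. They refer to the weighted matrix $M$. With identity weights they are the angles of $X_r$ itself.

\begin{defn}
For $Z\in\R^{n\times n}$, let $\Pi_Z$ be the projection onto the orthogonal complement of the column space of $ZP$. The \emph{anchored support} of $Z$ is
\[
T(Z):=\{Y\in\R^{n\times n}:\Pi_ZYP^\perp=0\}.
\]
\end{defn}
For $T=T(Z)$ we have $\cP_{T^\perp}Y=\Pi_ZYP^\perp$. Every $Y\in T$ equals $YP+(I-\Pi_Z)YP^\perp$, so it has rank at most $2q$.

The greedy step keeps the $r$ leading atoms of $G=\sum_i\sigma_iu_iv_i^{\rm T}$ and shrinks them:
\[
\cH_\lambda(G):=\sum_{i\le r}\max\{\sigma_i-\lambda,0\}\,u_iv_i^{\rm T}.
\]
Ties are broken arbitrarily. Algorithm~\ref{alg.main} takes an integer $k\ge r$ and a margin $\gamma\in(0,1]$, and sets
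\begin{equation}\label{eq.par}
\begin{gathered}
\xi=\frac{\gamma^4}{40},\qquad \eta=\frac1{32},\qquad J=\left\lceil\frac{32000}{\gamma^6}\right\rceil,\qquad D=\xi P+P^\perp,\\
\rho=\sqrt{1-\frac{\gamma^2}{12}},\qquad \epsilon_j=\frac{3\rho^j\|y\|_2}{\gamma},\qquad \lambda_j=\frac{\gamma\epsilon_j}{4\xi\sqrt k}.
\end{gathered}
\end{equation}
The main cost of an inner step is one application each of $\cB$ and $\cB^*$ and one rank-$r$ truncated SVD. The matrix $D$ slows down the block $ZP$, which determines the next support.

\begin{algorithm}[ht]
\caption{Anchored thresholding}\label{alg.main}
\begin{algorithmic}[1]
\REQUIRE $\cB$, $y$, $r$, $\tV$, $k$, $\gamma$
\STATE $Z^0\gets0$, $\widehat M^0\gets0$
\FOR{$j=0,1,2,\dots$}
\STATE $T\gets T(Z^j)$, $G_1\gets Z^j$
\FOR{$t=1,\dots,J$}
\STATE $S_t\gets\cP_TG_t+\cH_{\lambda_j}(\cP_{T^\perp}G_t)$
\STATE $G_{t+1}\gets G_t+\eta\,[\cB^*(y-\cB S_t)]\,D$
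\ENDFOR
\STATE $Z^{j+1}\gets\frac1J\sum_{t=1}^JS_t$
\STATE $\widehat M^{j+1}\gets$ whichever of $\widehat M^j$ and $(Z^{j+1})_r$ has the smaller residual $\|y-\cB(\cdot)\|_2$
\ENDFOR
\end{algorithmic}
\end{algorithm}

When all angles are small, the inner loop can be replaced by one least squares problem. We call the resulting iteration \emph{anchored least squares}:
\begin{equation}\label{eq.als}
Z^0=0,\qquad Z^{j+1}=\arg\min\{\|y-\cB Z\|_2:Z\in T(Z^j)\}.
\end{equation}

\section{Main Results}\label{sec.main}
\begin{defn}
The R-RIP constant $\delta_K(\cB)$ is the least $\delta\ge0$ such that $\big|\|\cB Z\|_2^2-\fro Z^2\big|\le\delta\fro Z^2$ whenever $\rank Z\le K$.
\end{defn}

The analysis rests on two lemmas about the quantity
\[
\Delta(H):=\sum_{i>r+q}\sigma_i(H)-\sum_{i\le r}\sigma_i(H)\sin\theta_i .
\]
The first uses the R-RIP, and the second uses the geometry of the anchored support.

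\begin{lem}\label{lem.rip}
Let $k\ge r$, $\delta=\delta_{r+q+k}(\cB)<1$ and
\begin{equation}\label{eq.gamma}
0<\gamma\le\sqrt{1-\delta^2}-\frac{\delta d}{\sqrt k}.
\end{equation}
Then every $H\in\R^{n\times n}$ satisfies $\Delta(H)\ge\sqrt k\,\big(\gamma\fro H-5\gamma^{-1}\|\cB H\|_2\big)$.
\end{lem}

\begin{lem}\label{lem.anchor}
Let $Z$ be any matrix, $T=T(Z)$ and $R(Y):=\|\cP_{T^\perp}Y\|_*$. Then for every $Y$,
\[
R(Y)-R(M)\ge\Delta(Y-M)-\sqrt q\,\fro{(Y-Z)P}.
\]
\end{lem}
Both lemmas are proved in Appendix~\ref{app.lem}.

\begin{thm}\label{thm.main}
Let $y=\cB(M)+e$ with $\rank M\le r$ and $e$ arbitrary. Suppose that, for some integer $k\ge r$,
\begin{equation}\label{eq.cond}
\delta:=\delta_{r+q+k}(\cB)<\sqrt{\frac{k}{k+\sum_{i=1}^r\sin^2\theta_i}}.
\end{equation}
Then the right side of \eqref{eq.gamma} is positive. For every $\gamma$ satisfying \eqref{eq.gamma} and every $j\ge0$, Algorithm~\ref{alg.main} gives
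\begin{equation}\label{eq.bound}
\fro{M-\widehat M^j}\le\frac{54}{\gamma^4}\Big(1-\frac{\gamma^2}{12}\Big)^{j/2}\|y\|_2+\frac{18J}{\gamma^3}\|e\|_2 .
\end{equation}
\end{thm}
The proof is in Appendix~\ref{app.main}.

\begin{rem}
The choice $q=r$, $k=2r$ turns \eqref{eq.cond} into $\delta_{4r}(\cB)<\sqrt{2/(2+s^2)}$. This threshold is at least $\sqrt{2/3}>0.816$ for every prior. It exceeds $\sqrt3/2$ when $s^2<2/3$, which for equal angles means angles up to about $54.7^\circ$. The choice $q=0$, $k=3r$ has $d^2=r$ and gives $\sqrt3/2$. Together these prove \eqref{eq.new}. Under \eqref{eq.old}, the margin $\gamma=1/2$ is admissible in both cases, whatever the angles are.
\end{rem}

\begin{rem}
The algorithm does not need to know $\|e\|_2$. If $e=0$, relative accuracy $\varepsilon$ is reached after $O(\gamma^{-8}\log(2/(\gamma\varepsilon)))$ inner steps. The constants in \eqref{eq.par} and \eqref{eq.bound} are large and have not been optimized. Thus Theorem~\ref{thm.main} enlarges the range of convergence in \cite{FDH} but does not improve the speed. The next theorem improves both when the prior is accurate.
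\end{rem}

\begin{thm}\label{thm.ls}
Let $q=r$ and $\delta:=\delta_{3r}(\cB)<\cos\theta_1$. Put
\[
\varrho=\frac{\delta\tan\theta_1}{\sqrt{1-\delta^2}}<1,\qquad C=\frac{\sqrt{1+\delta}}{1-\delta}.
\]
Then the iterates \eqref{eq.als} satisfy, for all $j\ge0$,
\[
\fro{M-Z^{j+1}}\le\frac{\tan\theta_1}{\sqrt{1-\delta^2}}\Big(\varrho^j\fro M+\frac{C\|e\|_2}{1-\varrho}\Big)+C\|e\|_2 .
\]
Conversely, for every $\theta\in(0,\pi/2)$ and $n\ge2r$ there is a noiseless instance with $M\ne0$, all angles equal to $\theta$ and $\delta_{3r}(\cB)\le\cos\theta$, on which $Z^j=0$ for all $j$.
\end{thm}
The proof is in Appendix~\ref{app.ls}.

\begin{rem}
The rate in \cite{FDH} is $\delta\sqrt{2(1+3\delta^2)/(1-\delta^2)}$ with $\delta=\delta_{4r}(\cB)$. For $\delta>0$, the rate $\varrho$ is smaller whenever $\tan\theta_1\le\sqrt2$.
\end{rem}

\begin{rem}
Theorems~\ref{thm.main} and~\ref{thm.ls} profit from the prior even with $\cB=\cA$. This matters because strong weights damage the R-RIP. Write $\kappa=(1+\delta_{4r})/(1-\delta_{4r})$. Testing on a rank-one matrix inside the priors and on one orthogonal to them gives $\kappa(\cA)\kappa(\cB)\ge(w_2w_4)^2/(w_1w_3)^2$ for the weights \eqref{eq.weights}. For the values $w_1=w_3=0.18$ and $w_2=w_4=0.999$ used in \cite{FDH}, condition \eqref{eq.old} therefore forces $\delta_{4r}(\cA)>0.99$.
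\end{rem}

We now turn to the earlier methods. RMSPI and GRMSPI start from $\widehat Z=0$. They merge the $2r$ leading atoms of the proxy $\cB^*(y-\cB\widehat Z)$ with the atoms of $\widehat Z$, solve least squares on the merged support, and truncate to rank $r$.

\begin{thm}\label{thm.limits}
Let $n\ge6r$, and fix priors $\tU,\tV$ of dimension $r$.
\begin{enumerate}
\item[(a)] Let $\delta\in(\sqrt3/2,1)$, and fix any invertible weights that leave the priors invariant. There is a noiseless instance with exact priors and $\delta_{4r}(\cB)\le\delta$ on which RMSPI, or GRMSPI, stays at a wrong matrix forever.
\item[(b)] Let $\theta_u,\theta_v\in(0^\circ,40^\circ]$, $\mu=\sin\theta_u\sin\theta_v$ and
\[
\frac{4+5\mu}{4+7\mu}<\delta<1 .
\]
Let $F:\R^{n\times n}\to\R$ be any convex function, which may depend on the priors and the angles. Then there are an operator $\cA$ with $\delta_{4r}(\cA)\le\delta$ and a rank-$r$ matrix $X$, with all column angles $\theta_u$ and all row angles $\theta_v$, such that $X$ is not the unique minimizer of $F(Z)$ subject to $\cA Z=\cA X$.
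\end{enumerate}
\end{thm}
The proof is in Appendix~\ref{app.limits}.

\begin{rem}
In part (b), the better prior has $s^2\le\mu<4/7$. Hence
\[
\frac{4+5\mu}{4+7\mu}=1-\frac{2\mu}{4+7\mu}<1-\frac\mu4\le\sqrt{\frac2{2+s^2}} .
\]
So every convex regularizer fails on some instance that Algorithm~\ref{alg.main} solves with $\cB=\cA$. If $\theta_u$ is fixed and $\theta_v\to0$, the two differ in order. A convex regularizer needs $1-\delta_{4r}$ to be at least of order $\theta_v$, while order $\theta_v^2$ suffices for Algorithm~\ref{alg.main}. We do not claim that \eqref{eq.cond} is optimal among all efficient algorithms.
\end{rem}

\section{Numerical Comparison}\label{sec.num}
Table~\ref{tab} evaluates the thresholds when all principal angles equal $\theta$. The entries come from the formulas above, and no simulations are reported. The accurate priors in the experiments of \cite{FDH} have angles of up to about $4^\circ$. At that angle the admissible constant rises from $0.4782$ to more than $0.998$. At the same angle and $\delta=0.47$, the rate of \cite{FDH} is $0.971$, while that of Theorem~\ref{thm.ls} is $0.037$.

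\begin{table}[ht]
\centering
\caption{R-RIP thresholds for equal principal angles, rounded to four decimals.}\label{tab}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
 & \multicolumn{3}{c|}{Recovery guaranteed below} & \multicolumn{2}{c|}{Failure possible above}\\
\cline{2-6}
$\theta$ & \cite{FDH}, $\delta_{4r}$ & Theorem~\ref{thm.main}, $\delta_{4r}$ & Theorem~\ref{thm.ls}, $\delta_{3r}$ & RMSPI, $\delta_{4r}$ & any convex $F$, $\delta_{4r}$\\
\hline\hline
$4^\circ$ & 0.4782 & 0.9988 & 0.9976 & 0.8660 & 0.9976\\
$10^\circ$ & 0.4782 & 0.9925 & 0.9848 & 0.8660 & 0.9857\\
$20^\circ$ & 0.4782 & 0.9720 & 0.9397 & 0.8660 & 0.9514\\
$30^\circ$ & 0.4782 & 0.9428 & 0.8660 & 0.8660 & 0.9130\\
$40^\circ$ & 0.4782 & 0.9104 & 0.7660 & 0.8660 & 0.8801\\
$50^\circ$ & 0.4782 & 0.8793 & 0.6428 & 0.8660 & --\\
\hline
\end{tabular}
\end{table}

\appendices
\section{Proofs of Lemmas \ref{lem.rip} and \ref{lem.anchor}}\label{app.lem}
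We use three standard facts about singular values \cite{Bha}.
\begin{enumerate}
\item[(F1)] (Mirsky) $\|A\pm B\|_*\ge\sum_i|\sigma_i(A)-\sigma_i(B)|$ and $\fro{A-B}^2\ge\sum_i(\sigma_i(A)-\sigma_i(B))^2$.
\item[(F2)] $\|AB\|_*$ and $|\langle A,B\rangle|$ are both at most $\sum_i\sigma_i(A)\sigma_i(B)$.
\item[(F3)] (Weyl) If $\rank B\le q$, then $\sigma_{i+q}(A+B)\le\sigma_i(A)$.
\end{enumerate}
Also, if all matrices in the span of $A$ and $B$ have rank at most $K$, then
\begin{equation}\label{eq.polar}
\langle\cB A,\cB B\rangle\ge\langle A,B\rangle-\delta_K(\cB)\fro A\fro B .
\end{equation}
Indeed, the compression of the symmetric operator $\cB^*\cB-\mathcal I$ to that span has norm at most $\delta_K(\cB)$.

\begin{proof}[Proof of Lemma~\ref{lem.rip}]
Assume $H\ne0$ and write $\sigma_i=\sigma_i(H)$. Put
\[
\alpha=\frac1k\sum_{i>r+q}\sigma_i,\qquad\tau=\sqrt k\,\alpha .
\]
Let $\ell\le k$ be the number of indices $i>r+q$ with $\sigma_i>\alpha$. Let $H_0$ be the sum of the first $r+q+\ell$ terms of the SVD of $H$, and set $a=\fro{H_0}>0$ and $b=\sqrt{a^2+\tau^2}$.

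The remaining singular values lie in $[0,\alpha]$ and have sum at most $(k-\ell)\alpha$. The vertices of the polytope defined by these constraints have entries in $\{0,\alpha\}$, with at most $k-\ell$ nonzero entries. So $H-H_0$ is a convex combination of matrices $N$ with $\langle N,H_0\rangle=0$, $\rank N\le k-\ell$ and $\fro N\le\tau$. In particular $\fro H\le b$.

Apply \eqref{eq.polar} to $H_0$ and $H_0+N$ with $K=r+q+k$, and take the convex combination:
\[
a^2-\delta ab\le\langle\cB H_0,\cB H\rangle\le a\omega,\qquad\omega:=\sqrt2\,\|\cB H\|_2 .
\]
Thus $a\le\delta b+\omega$. With $\kappa=(1+\delta)/(1-\delta)$, we claim that
\[
\tau\ge\sqrt{1-\delta^2}\,b-\sqrt\kappa\,\omega .
\]
This is clear if $a\le\delta b$. Otherwise $b+a\ge\kappa(b-a)$, so $\tau\ge\sqrt\kappa\,(b-a)\ge\sqrt\kappa\,((1-\delta)b-\omega)$, which is the claim.

By the Cauchy--Schwarz inequality, $\sum_{i\le r}\sigma_i\sin\theta_i\le da$. Since $d\le\sqrt r\le\sqrt k$,
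\[
\frac{\Delta(H)}{\sqrt k}\ge\tau-\frac{d}{\sqrt k}\,a\ge\Big(\sqrt{1-\delta^2}-\frac{\delta d}{\sqrt k}\Big)b-(\sqrt\kappa+1)\,\omega .
\]
The first term is at least $\gamma\fro H$. Finally $\sqrt\kappa=(1+\delta)/\sqrt{1-\delta^2}\le2/\gamma$, so $\sqrt2(\sqrt\kappa+1)\le5/\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.anchor}]
Write $\Pi=\Pi_Z$ and $H=Y-M$. Since $M=MVV^{\rm T}$, fact (F2) gives
\begin{equation}\label{eq.a1}
R(M)=\|(\Pi M)(VV^{\rm T}P^\perp)\|_*\le\sum_{i\le r}\sigma_i(\Pi M)\sin\theta_i .
\end{equation}
Since $\Pi ZP=0$, we have $\Pi YP=\Pi(Y-Z)P$, and this matrix has rank at most $q$. Hence
\begin{equation}\label{eq.a2}
R(Y)\ge\|\Pi Y\|_*-\sqrt q\,\fro{(Y-Z)P}.
\end{equation}
Next, $\Pi Y=\Pi M+\Pi H$ and $\rank(\Pi M)\le r$. By (F1) and $0\le\sin\theta_i\le1$,
\begin{equation}\label{eq.a3}
\|\Pi Y\|_*\ge\sum_{i\le r}\big(\sigma_i(\Pi M)-\sigma_i(\Pi H)\big)\sin\theta_i+\sum_{i>r}\sigma_i(\Pi H).
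\end{equation}
Because $\Pi$ is a projection and $\rank(I-\Pi)\le q$, fact (F3) gives $\sigma_{i+q}(H)\le\sigma_i(\Pi H)\le\sigma_i(H)$. So \eqref{eq.a1} and \eqref{eq.a3} yield $\|\Pi Y\|_*-R(M)\ge\Delta(H)$. Combining this with \eqref{eq.a2} proves the lemma.
\end{proof}

\section{Proof of Theorem \ref{thm.main}}\label{app.main}
Squaring shows that \eqref{eq.cond} is equivalent to the positivity of the right side of \eqref{eq.gamma}. Define the potential
\[
\Phi(Z):=\fro{(Z-M)P}^2+2\xi\fro{Z-M}^2 .
\]
Steps 1--3 prove that, for $\epsilon_j>0$,
\begin{equation}\label{eq.claim}
\Phi(Z^j)\le\epsilon_j^2\ \text{ and }\ J\|e\|_2\le\epsilon_j\quad\Longrightarrow\quad\Phi(Z^{j+1})\le\epsilon_{j+1}^2 .
\end{equation}
In these steps we write $Z=Z^j$, $Y=Z^{j+1}$, $H=Y-M$, $\epsilon=\epsilon_j$ and $\lambda=\lambda_j$, and we take $T$ and $R$ as in Lemma~\ref{lem.anchor}. We also use the norm
\[
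\|A\|_D^2:=\langle AD^{-1},A\rangle=\xi^{-1}\fro{AP}^2+\fro{AP^\perp}^2\ \ge\ \fro A^2 .
\]

\textit{Step 1: one inner step.} By (F1) and termwise minimization, $\cH_\lambda(G)$ minimizes $\fro{N-G}^2+2\lambda\|N\|_*$ over all $N$ of rank at most $r$. Moreover $\cH_\lambda$ maps $T^\perp$ into itself. Comparing with the competitor $N=\cP_{T^\perp}M$ gives
\[
\fro{\cP_{T^\perp}(S_t-G_t)}^2+2\lambda R(S_t)\le\fro{\cP_{T^\perp}(M-G_t)}^2+2\lambda R(M).
\]
We have $S_t-G_t\in T^\perp$. So the first term equals $\|S_t-G_t\|_D^2$, and $S_tP=G_tP$. Add $\xi^{-1}\fro{(S_t-M)P}^2=\xi^{-1}\fro{(G_t-M)P}^2$ to both sides, and use $\fro{\cP_{T^\perp}A}\le\fro{AP^\perp}$:
\[
\|S_t-G_t\|_D^2+\xi^{-1}\fro{(S_t-M)P}^2+2\lambda\big(R(S_t)-R(M)\big)\le\|M-G_t\|_D^2 .
\]
Put $v_t=\cB(M-S_t)$ and $z_t=\eta\sum_{i<t}(v_i+e)$, so that $G_t=Z+(\cB^*z_t)D$. Expanding both $D$-norms gives
\begin{equation}\label{eq.step}
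\|S_t-Z\|_D^2+\xi^{-1}\fro{(S_t-M)P}^2+2\lambda\big(R(S_t)-R(M)\big)+2\langle z_t,v_t\rangle\le\|M-Z\|_D^2 .
\end{equation}

\textit{Step 2: averaging.} We have $\sum_tv_t=-J\cB H$ and $2(t-1)|\langle e,v_t\rangle|\le J^2\|e\|_2^2+\|v_t\|_2^2$. Therefore
\begin{align}
2\sum_t\langle z_t,v_t\rangle&=\eta\Big\|\sum_tv_t\Big\|_2^2-\eta\sum_t\|v_t\|_2^2+2\eta\sum_t(t-1)\langle e,v_t\rangle\nonumber\\
&\ge\eta J^2\|\cB H\|_2^2-2\eta\sum_t\|v_t\|_2^2-\eta J^3\|e\|_2^2 .\label{eq.regret}
\end{align}
The matrix $M-S_t$ has rank at most $2(r+q)$, so it is a sum of two orthogonal matrices of rank at most $r+q$. Hence $\|v_t\|_2^2\le2(1+\delta)\fro{M-S_t}^2\le4\fro{M-S_t}^2$. As $\eta=1/32$,
\begin{equation}\label{eq.var}
2\eta\|v_t\|_2^2\le\tfrac12\fro{M-Z}^2+\tfrac12\|S_t-Z\|_D^2 .
\end{equation}
Average \eqref{eq.step} over $t$, insert \eqref{eq.regret} and \eqref{eq.var}, and multiply by $\xi$. Note that $\xi\|S_t-Z\|_D^2\ge\fro{(S_t-Z)P}^2$ and $\xi\|M-Z\|_D^2+\frac\xi2\fro{M-Z}^2\le\Phi(Z)$. All remaining terms that contain $S_t$ are convex in $S_t$, so Jensen's inequality gives
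\begin{equation}\label{eq.avg}
\tfrac12\fro{(Y-Z)P}^2+\fro{HP}^2+2\xi\lambda\big(R(Y)-R(M)\big)+\xi\eta J\|\cB H\|_2^2\le\Phi(Z)+\xi\eta J^2\|e\|_2^2 .
\end{equation}

\textit{Step 3: contraction.} Set
\[
u=\fro{(Y-Z)P},\qquad w=5\gamma^{-1}\|\cB H\|_2,\qquad\Lambda=\xi\lambda\sqrt k=\gamma\epsilon/4 .
\]
Lemmas~\ref{lem.rip} and~\ref{lem.anchor}, with $q\le k$, give $R(Y)-R(M)\ge\sqrt k\,(\gamma\fro H-w-u)$. By \eqref{eq.par} we have $\xi\eta J\ge25/\gamma^2$. By the hypothesis of \eqref{eq.claim} we have $\xi\eta J^2\|e\|_2^2\le\xi\eta\epsilon^2\le\Lambda^2$. So \eqref{eq.avg} implies
\[
\fro{HP}^2+2\Lambda\gamma\fro H+\big(\tfrac12u^2-2\Lambda u\big)+\big(w^2-2\Lambda w\big)\le\epsilon^2+\Lambda^2 .
\]
The two brackets are at least $-2\Lambda^2$ and $-\Lambda^2$. With $a=\fro{HP}/\epsilon$, $b=\fro H/\epsilon$ and $c=\gamma^2/4\le1/4$, we obtain
\[
a^2+2cb\le1+c,\qquad a\le b .
\]
In particular $b\le5/(8c)$. Since $2\xi=4c^2/5$,
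\[
\Phi(Y)/\epsilon^2=a^2+2\xi b^2\le a^2+cb/2 .
\]
If $b\ge8/9$, the right side is at most $1+c-\frac32cb\le1-c/3$. If $b<8/9$, it is at most $\frac{64}{81}+\frac19<\frac{11}{12}\le1-c/3$. Since $1-c/3=\rho^2$, this proves \eqref{eq.claim}.

\textit{Step 4: the output.} By \eqref{eq.gamma}, $1-\delta\ge\gamma^2/2$. Using also $\gamma J\ge3$,
\[
\fro M\le\frac{\sqrt2}{\gamma}\big(\|y\|_2+\|e\|_2\big)\le\frac{2\sqrt2}{3}\max\{\epsilon_0,J\|e\|_2\}.
\]
As $1+2\xi\le9/8$, it follows that $\Phi(Z^0)\le\max\{\epsilon_0,J\|e\|_2\}^2$.

Fix $j$ and put $E=\max\{\epsilon_j,J\|e\|_2\}$. Let $i\le j$ be the first index with $\epsilon_i\le E$. If $i=0$, then $\Phi(Z^0)\le E^2$. If $i>0$, then $\epsilon_l>J\|e\|_2$ for all $l<i$, and induction with \eqref{eq.claim} gives $\Phi(Z^i)\le\epsilon_i^2\le E^2$. In both cases
\[
\fro{(Z^i)_r-M}\le2\fro{Z^i-M}\le\frac{2E}{\sqrt{2\xi}}=\frac{2\sqrt{20}\,E}{\gamma^2}.
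\]
The residual of $\widehat M^j$ is at most that of $(Z^i)_r$, and both matrices have rank at most $r$. Applying the R-RIP twice gives
\[
\fro{\widehat M^j-M}\le\frac{\sqrt2}{\gamma}\Big(\sqrt2\,\fro{(Z^i)_r-M}+2\|e\|_2\Big)\le\Big(4\sqrt{20}+\frac{2\sqrt2}{J}\Big)\frac{E}{\gamma^3}\le\frac{18E}{\gamma^3}.
\]
Since $E\le\epsilon_j+J\|e\|_2$, this is \eqref{eq.bound}.\hfill$\square$

\section{Proof of Theorem \ref{thm.ls}}\label{app.ls}
Let $T=T(Z^j)$, $\Pi=\Pi_{Z^j}$ and $u_j=\fro{(M-Z^j)P}$. The minimizer in \eqref{eq.als} is unique because $\cB$ is injective on $T$. Write $M-Z^{j+1}=A+N$ with $A\in T$ and $N=\Pi MP^\perp\in T^\perp$, and put $a=\fro A$ and $\nu=\fro N$.

Every row $x$ of $\Pi M$ lies in the span of $V$, so $\|P^\perp x\|_2\le\tan\theta_1\|Px\|_2$. Also $\Pi MP=\Pi(M-Z^j)P$. Hence
\begin{equation}\label{eq.nu}
\nu\le\tan\theta_1\,\fro{\Pi MP}\le u_j\tan\theta_1 .
\end{equation}
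The normal equations give $\langle\cB A,\cB(A+N)+e\rangle=0$. Since $\rank A\le2r$ and $\rank N\le r$, inequality \eqref{eq.polar} yields
\[
a-\delta\sqrt{a^2+\nu^2}\le\sqrt{1+\delta}\,\|e\|_2 .
\]
As a function of $a$, the left side vanishes at $\delta\nu/\sqrt{1-\delta^2}$ and has slope at least $1-\delta$. Therefore
\[
a\le\frac{\delta\nu}{\sqrt{1-\delta^2}}+C\|e\|_2,\qquad\fro{M-Z^{j+1}}=\sqrt{a^2+\nu^2}\le\frac{\nu}{\sqrt{1-\delta^2}}+C\|e\|_2 .
\]
Because $NP=0$, we have $u_{j+1}\le a\le\varrho u_j+C\|e\|_2$. Thus $u_j\le\varrho^j\fro M+C\|e\|_2/(1-\varrho)$, and \eqref{eq.nu} gives the stated bound.

For the converse, let $\widetilde V$ be an orthonormal basis of $\tV$. Choose $U,B\in\R^{n\times r}$ with orthonormal columns and $\widetilde V^{\rm T}B=0$. The matrices $M=U(\widetilde V\cos\theta+B\sin\theta)^{\rm T}$ and $U\widetilde V^{\rm T}$ have equal norms, so a reflection $\mathcal R$ of $\R^{n\times n}$ exchanges them. Choose $\cB$ with $\cB^*\cB=\mathcal I-\mathcal R\cos\theta$. Then $\delta_{3r}(\cB)\le\cos\theta$. The matrix $\cB^*y=UB^{\rm T}\sin\theta$ is orthogonal to $T(0)=\{Y:YP^\perp=0\}$, so every iterate is $0$.\hfill$\square$

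\section{Proof of Theorem \ref{thm.limits}}\label{app.limits}
Let $\widetilde U,\widetilde V\in\R^{n\times r}$ be orthonormal bases of the priors.

\textit{Part (a).} Choose $n\times r$ blocks so that $[U_0,\dots,U_3]$ and $[V_0,\dots,V_3]$ have orthonormal columns, with $U_0=\widetilde U$ and $V_0=\widetilde V$. Let $E_i=U_iV_i^{\rm T}/\sqrt r$ and $M=E_0$. The priors are then exact for $X=Q_U^{-1}MQ_V^{-1}$. Let $\cB^*\cB$ act on the span of $E_0,\dots,E_3$ by the matrix
\[
\begin{pmatrix}1/4&b^{\rm T}\\ b&\frac74I_3\end{pmatrix},\qquad\tfrac13>b_1>b_2>b_3>\tfrac14,
\]
and as the identity on the orthogonal complement. The eigenvalues are $1$, $7/4$ and $1\pm\sqrt{9/16+\|b\|_2^2}$. The square root tends to $\sqrt3/2$ as $b_1\to1/4$. So for $b_1$ close to $1/4$, such an operator $\cB$ exists and has $\delta_{4r}(\cB)\le\delta$. Define $\cA$ through \eqref{eq.model}.

For $I\subseteq\{1,2,3\}$, the proxy at $Z_I=\frac47\sum_{i\in I}b_iE_i$ is
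\[
\Big(\tfrac14-\tfrac47\sum_{i\in I}b_i^2\Big)E_0+\sum_{i\in\{1,2,3\}\setminus I}b_iE_i .
\]
It is orthogonal to every matrix whose columns lie in the span of the $U_i$, $i\in I$. Hence $Z_I$ solves the least squares problem on the blocks in $I$. This holds whether that problem is posed over the span of the selected atoms or over all matrices with the same column and row spaces.

The first iteration selects blocks $1$ and $2$ and truncates $Z_{\{1,2\}}$ to $Z_{\{1\}}$. Every later iteration selects blocks $2$ and $3$, merges them with block $1$, and truncates $Z_{\{1,2,3\}}$ to $Z_{\{1\}}\ne M$. The iteration depends only on $\cB$ and $y$, so other choices of $U_0,V_0$ give the same failure at any prescribed angles.

\textit{Part (b).} Write $c_u,s_u,c_v,s_v$ for the cosines and sines of $\theta_u,\theta_v$. Let $\mathcal K$ be the compact set of all matrices $UV^{\rm T}$ with
\[
U=c_u\widetilde U+s_uA,\qquad V=c_v\widetilde V+s_vB,
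\]
where $A,B\in\R^{n\times r}$ and both $[\widetilde U,A]$ and $[\widetilde V,B]$ have orthonormal columns. Every member of $\mathcal K$ has the required rank and angles. A finite convex function is continuous, so $F$ has a maximizer $X=UV^{\rm T}$ on $\mathcal K$.

Extend the corresponding frames to orthonormal frames $[\widetilde U,A,A_1,\dots,A_4]$ and $[\widetilde V,B,B_1,\dots,B_4]$ with $6r$ columns. For small $t>0$, replace $(A,B)$ by
\[
\Big(\sqrt{1-2t/s_u}\,A\pm\sqrt{2t/s_u}\,A_i,\ \ \sqrt{1-2t/s_v}\,B\pm\sqrt{2t/s_v}\,B_i\Big),
\]
with $1\le i\le4$ and the same sign in both entries. This gives eight members of $\mathcal K$. Their average $\bar X_t$ satisfies $F(\bar X_t)\le F(X)$. The terms that are odd in the sign cancel, so
\[
\lim_{t\to0}\frac{X-\bar X_t}{t}=H:=AV^{\rm T}+UB^{\rm T}-\frac{\sqrt\mu}{2}\sum_{i=1}^4A_iB_i^{\rm T}.
\]
In the chosen frames, $H$ is block diagonal with blocks $\Gamma\otimes I_r$ and $-\frac{\sqrt\mu}2I_{4r}$, where
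\[
\Gamma=\begin{pmatrix}0&c_u\\c_v&s_u+s_v\end{pmatrix},\qquad\fro\Gamma^2=2+2\mu .
\]
Since both angles are at most $40^\circ$,
\[
\sigma_2(\Gamma)\ge\frac{|\det\Gamma|}{\fro\Gamma}\ge\frac{\cos^240^\circ}{\sqrt{2+2\sin^240^\circ}}>\frac13>\frac{\sqrt\mu}2 .
\]
So the nonzero singular values of $H$ beyond the first $4r$ are $2r$ copies of $\sqrt\mu/2$, and
\[
\phi(H):=\frac{\sum_{i>4r}\sigma_i(H)^2}{\fro H^2}=\frac{\mu/2}{2+3\mu}=\frac{\mu}{4+6\mu}>\frac{1-\delta}{1+\delta}.
\]
The last inequality is the hypothesis on $\delta$. Fix $t$ so small that $H'=X-\bar X_t$ is nonzero and $\phi(H')>(1-\delta)/(1+\delta)$.

Let $\cA$ be $\sqrt{1+\delta}$ times the orthogonal projection onto the hyperplane orthogonal to $H'$, written in orthonormal coordinates. If $\rank Z\le4r$, then (F2) gives $\langle Z,H'\rangle^2\le(1-\phi(H'))\fro{H'}^2\fro Z^2$. Hence
\[
(1-\delta)\fro Z^2\le(1+\delta)\phi(H')\fro Z^2\le\|\cA Z\|_2^2\le(1+\delta)\fro Z^2 ,
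\]
so $\delta_{4r}(\cA)\le\delta$. The matrix $\bar X_t\ne X$ satisfies $\cA\bar X_t=\cA X$ and $F(\bar X_t)\le F(X)$, as required.\hfill$\square$

\end{document}
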